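# Sample Size for Blind Source Separation of Finite Alphabet Linear Mixtures: The Role of the Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the choice of alphabet affects the number of observations of a single linear mixture needed to identify $N$ uniformly distributed sources and their weights. We consider the worst case over all weights with pairwise different mixture values. Polynomially many observations suffice for every integer alphabet whose generating polynomial has no zero on the unit circle, and $178N^2+23$ suffice for $\{0,1,4,6\}$. Exponentially many are necessary for every complete residue system, which includes all equally spaced alphabets. In particular, an alphabet of three integers has polynomial sample size if and only if it does not tile the integers. Generic real alphabets with $k$ letters are not polynomial either: they require at least $\exp(cN^{1/(k-1)})$ observations for large $N$.

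**Index Terms.** Blind source separation; finite alphabet signals; single mixture; sample complexity; Riesz products; tilings.

## I. Introduction

### A. Problem description

In finite alphabet blind source separation one observes
$$x_t=\sum_{i=1}^N a_iS_{it},\qquad t=1,\dots,T.\tag{1}$$
Both the weights $a_i$ and the source values $S_{it}$ are unknown, but the latter belong to a known alphabet $\Omega\subset\mathbb R$ of size $k\ge2$. The model arises in digital communications and in cancer genetics.

Behr and Munk [1] showed how to recover the weights once $N$ particular source patterns have occurred. Their construction applies to every alphabet and to all *separated* weights, meaning that the $k^N$ possible mixture values are pairwise different. For uniformly distributed sources, however, the waiting time for these patterns is of order $k^N\ln N$, whatever the letters are.

In communications the letters can be chosen. We therefore ask whether some alphabets of size $k$ are better for blind separation than others. Let $T_\Omega(N)$ be the number of observations needed for the least favourable separated weights. The following instances of our results show that it depends on the arithmetic of $\Omega$.

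| Alphabet $\Omega$ | Sample size $T_\Omega(N)$ | Result |
|---|---|---|
| $\{0,1,2\}$, $\{0,1,5\}$ | $e^{\Theta(N)}$ | Theorem V.2 |
| $\{0,1,3\}$, $\{0,1,4\}$ | $N^{O(1)}$ | Theorem IV.1 |
| $\{0,1,\pi\}$ | at least $c\,e^{\sqrt N/3}$ | Theorem VI.1 |
| $\{0,1,2,3\}$ | at least $4^{N-3}/2$ | Theorem V.2 |
| $\{0,1,4,6\}$ | at most $178N^2+23$ | Theorem IV.6 |

The upper bounds need neither generic weights nor a lower bound on the distance between mixture values.

### B. Related Work

The construction in [1] extends a method of Diamantaras and Chassioti [2] for binary sources. The subsequent statistical theory [3], [4] relies on the same $N$ patterns. For uniformly distributed sources we know of no earlier subexponential bound that covers all separated weights, for any alphabet.

Few observations suffice when the row space of a random binary source matrix is available [5], [6]. In the hidden subset sum problem this space is computed from one mixture with large random weights [7]. These approaches do not cover a single mixture whose weights satisfy short integer relations, which is the difficult case here. Reconstruction of weights from the complete multiset of their subset sums is treated in [8], [9]. We need a stable version, in which a fraction of the sums may be missing.

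Our proofs borrow several ideas. Lemma IV.5 uses the classical positivity argument for Riesz products [10]. It also adapts two devices from population recovery: the use of the three circles theorem by Moitra and Saks [11], and its combination with Möbius inversion over a sparse family by De, Saks and Tang [12]. The counting of sign vectors in Theorem IV.6 is the standard proof of a Kraft-type inequality, see [13]. The absorption of carries in Theorem V.2 is essentially the tiling theorem of Gröchenig and Haas [14], and we include a transfer operator proof in the manner of [14], [15]. Rates resembling that of Theorem VI.1 occur for sums of transcendental dilates [16].

### C. Organisation of the paper

Section II defines the sample size, and Section III reduces it to the overlap of two sets of mixture values. Section IV contains the polynomial upper bound, which is our main result. Lower bounds follow in Section V for complete residue systems and in Section VI for generic alphabets. Section VII lists open problems. The remaining proofs are collected in the Appendix.

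## II. Problem Statement

Let $N\ge2$ and, as in [1], let
$$\mathcal A:=\Big\{a\in\mathbb R^N:\ 0<a_1<\dots<a_N,\ \sum_i a_i=1\Big\}.$$
We write (1) as $x=aS$ and assume that the entries of $S\in\Omega^{N\times T}$ are independent and uniform on $\Omega$. For any vector $a$ with $n$ positive entries put
$$\Sigma(a):=\{aw:\ w\in\Omega^n\}.$$
We call $a$ *separated* if $|\Sigma(a)|=k^n$. This is the condition $ASB(a)>0$ of [1]. The letter $W$ denotes a vector of independent uniform letters. Positive constants $c,C$ depend only on $\Omega$ and may change from line to line.

**Definition II.1.** The pair $(a,S)$ is *identifiable* if no other $(b,S')\in\mathcal A\times\Omega^{N\times T}$ satisfies $bS'=aS$. The *sample size* $T_\Omega(N)$ is the least $T$ such that
$$\mathbf P\big((a,S)\text{ is identifiable}\big)\ge 1/2\quad\text{for every separated }a\in\mathcal A.$$

Since the weights sum to one, $T_\Omega(N)$ is invariant under invertible affine maps of $\Omega$.

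**Remark II.2.** The competitor $(b,S')$ is unrestricted, as in [1, Definition II.1]. The pattern criterion [1, Theorem IV.1] gives uniqueness among the decompositions that satisfy it, and is stated in this form in [4, Theorem 2.1]. The distinction matters. For $\Omega=\{0,1\}$, the weights $a=(1,4,10,12)/27$ and the identity matrix satisfy the criterion, yet $b=(1,3,9,14)/27$ explains the same data.

Once all $k^N$ values have been observed, every competitor is separated and uses all patterns, so the criterion applies to it too. The coupon collector bound therefore gives, for every alphabet,
$$T_\Omega(N)\le\lceil k^N\ln(2k^N)\rceil.\tag{2}$$

**Example II.3.** Let $\Omega=\{0,1\}$, let $L$ be large, and consider
$$a\propto(1,2,\dots,2^{N-3},L,L^2),\qquad b\propto(1,2,\dots,2^{N-3},L-1,L^2+1).$$
Passing from $a$ to $b$ changes the contribution of the last two sources by at most one unit. The other sources act as a binary counter and compensate for this, unless the counter overflows or underflows. Only two of the $2^N$ source patterns rule out $b$.

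## III. A Combinatorial Characterisation of the Sample Size

For a separated vector $a$ and a positive vector $b$ of the same length, define the *defect*
$$\delta(a,b):=\mathbf P\big(aW\notin\Sigma(b)\big).$$
Let $\delta_\Omega(N)$ be its minimum over separated $a\in\mathcal A$ and $b\in\mathcal A\setminus\{a\}$. It is positive by Remark II.2. We call $S$ *universal* if $(a,S)$ is identifiable for all separated $a\in\mathcal A$ simultaneously.

**Theorem III.1.** *For every alphabet,*
$$\mathbf P(S\text{ is not universal})\le k^{4N^2}e^{-T\delta_\Omega(N)},\tag{3}$$
*and*
$$\frac1{2\delta_\Omega(N)}\le T_\Omega(N)\le\left\lceil\frac{4N^2\ln k+\ln2}{\delta_\Omega(N)}\right\rceil.\tag{4}$$

Appendix A contains the proof.

Up to a factor of order $N^2$, the sample size is thus the reciprocal of the smallest defect. The defect equals the total variation distance between the laws of $aW$ and $bW$, see (6) below. Our lower bounds therefore also constrain procedures that exploit the distribution of the sources.

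**Remark III.2.** Suppose that, given the past, each column of $S$ takes every value with probability at least $\kappa k^{-N}$. The same proof gives (3) with $\kappa\delta_\Omega(N)$ in place of $\delta_\Omega(N)$. Consider, for example, $N$ independent copies of a fixed irreducible aperiodic Markov chain with uniform stationary law. Keeping one column in every $O(\ln N)$ achieves $\kappa=1/2$, so our upper bounds extend to such sources with a logarithmic loss.

## IV. A Sufficient Criterion for Polynomial Sample Size

For an integer alphabet we may assume $\min\Omega=0$, and we set
$$P(z):=\sum_{\omega\in\Omega}z^\omega .$$

**Theorem IV.1.** *Assume that*

**A 1.** *$\Omega\subset\mathbb Z$ and $P(z)\ne0$ whenever $|z|=1$.*

*Then there are $c,\beta>0$, depending only on $\Omega$, such that $\delta_\Omega(N)\ge cN^{-\beta}$ for all $N$. Consequently $T_\Omega(N)=O(N^{\beta+2})$, and*
$$\mathbf P(S\text{ is not universal})\le k^{4N^2}\exp(-cN^{-\beta}T).$$

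Before turning to the proof, we show that A1 can be achieved for every $k\ge3$ by moving a single letter of the equally spaced alphabet.

**Example IV.2.** Let $\Omega=\{0,1,\dots,k-2,t\}$ with $t>k-2$. Then
$$(z-1)P(z)=z^{t+1}-z^t+z^{k-1}-1.$$
Four complex numbers of modulus one with sum zero form two opposite pairs. A zero $z$ of $P$ on the unit circle is different from $1$, and hence satisfies either $z^{k-2}=1=-z^t$ or $z^k=1=z^{t+1}$. Both are impossible for $t=k(k-2)$. If $k\not\equiv2\pmod4$, both are already impossible for $t=k$.

For the proof we identify an absolutely summable function $h:\mathbb R\to\mathbb C$ with the formal series $\sum_yh(y)z^y$. Products are convolutions, and $\|h\|_p$ is the $\ell^p$ norm of the coefficients. For separated $a$, the indicator of $\Sigma(a)$ is
$$f:=\prod_{i=1}^NP(z^{a_i}).$$
Under A1 the functions $1/P(z)$ and
$$M(z):=\frac{zP'(z)}{P(z)}=\sum_{n\in\mathbb Z}M_nz^n$$
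have Laurent expansions on the unit circle with exponentially decaying coefficients.

The idea is to compare logarithmic derivatives. If $\Sigma(a)$ and $\Sigma(b)$ nearly coincide, then
$$H:=\sum_i a_iM(z^{a_i})-\sum_j b_jM(z^{b_j})\tag{5}$$
nearly annihilates $f$. But $H$ has few significant coefficients, and no series of this kind can nearly annihilate $f$.

*Proof of Theorem IV.1.* We use three lemmas, all under A1. In each of them $a$ is separated and $b$ is positive, both of length $N\ge1$, and no normalisation of their sums is assumed.

**Lemma IV.3.** *Let $a',b'$ be obtained by deleting $m<N$ common entries from $a$ and $b$. Then $\delta(a',b')\le CN\delta(a,b)$.*

**Lemma IV.4.** *Suppose that $a$ and $b$ have no common entry and that the largest of all their entries is $1$. Then $H$ in (5) satisfies*

1. *$\|Hf\|_1\le CN\,\delta(a,b)\,k^N$;*
2. *$\sum_y|H(y)|^q\le C_qN$ for every $q\in(0,1]$, with $C_q$ depending only on $q$ and $\Omega$;*
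3. *$\|H\|_\infty\ge c/N$.*

**Lemma IV.5.** *There are $q\in(0,1)$ and $\tau>0$, depending only on $\Omega$, with the following property. Every series $H$ with $\|H\|_1\le Q$ and $\sum_y|H(y)|^q\le Q$ satisfies*
$$\|H\|_\infty\le Q\,\big(k^{-N}\|Hf\|_1\big)^\tau .$$

The lemmas are proved in Appendices B, C and D.

Now let $a\ne b$ in $\mathcal A$, with $a$ separated. Delete all common entries and rescale so that the largest remaining entry is $1$. Rescaling does not change the defect. The resulting vectors $a',b'$ have a common length between $1$ and $N$, and Lemmas IV.4 and IV.5 give
$$c/N\le CN\big(CN\delta(a',b')\big)^\tau .$$
Hence $\delta(a',b')\ge cN^{-1-2/\tau}$, and Lemma IV.3 yields $\delta(a,b)\ge cN^{-2-2/\tau}$. The remaining assertions follow from Theorem III.1. ∎

The exponent $\beta$ is effectively computable, but this proof makes it large. For the alphabet $\{0,1,4,6\}$, a direct argument gives a defect that does not decay at all.

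**Theorem IV.6.** *For $\Omega=\{0,1,4,6\}$ and all $N$,*
$$\delta_\Omega(N)\ge1/32\qquad\text{and}\qquad T_\Omega(N)\le178N^2+23.$$

Appendix E contains the proof.

## V. Complete Residue Systems

Example II.3 works because the values of the counter are almost invariant under a shift. For a separated vector $v$ define
$$\nu_v(y):=\mathbf P\big(vW+y\notin\Sigma(v)\big)=\frac{|(\Sigma(v)+y)\,\triangle\,\Sigma(v)|}{2|\Sigma(v)|}.$$
The second expression shows that $\nu_v$ is even and subadditive. From now on we write $D:=\Omega-\Omega$.

**Lemma V.1.** *Let $v$ be a separated vector of length $n\le N-2$. Then there are distinct separated $a,b\in\mathcal A$ with $\delta(a,b)\le\max_{y\in D}\nu_v(y)$.*

**Theorem V.2.** *Let $N\ge3$ and assume that*

**A 2.** *$\Omega\subset\mathbb Z$ contains exactly one element of each residue class modulo $k$.*

*Then $\delta_\Omega(N)\le Ce^{-cN}$, and hence $T_\Omega(N)=e^{\Theta(N)}$. If $\Omega$ is equally spaced, then $T_\Omega(N)\ge k^{N-3}/2$.*

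Appendices F and G contain the proofs.

For equally spaced alphabets, and so for all binary ones, the bound (2) is therefore optimal up to a factor of order $N$. Since the competitor in Lemma V.1 is separated, the lower bounds persist if separation is known in advance.

For three integer letters, A1 and A2 are complementary.

**Corollary V.3.** *Let $\Omega=\{0,s,t\}$ with coprime integers $0<s<t$. Then*
$$T_\Omega(N)=\begin{cases}e^{\Theta(N)}&\text{if }3\mid s+t,\\ N^{O(1)}&\text{otherwise.}\end{cases}$$

*Proof.* As $s$ and $t$ are coprime, $3\mid s+t$ is equivalent to A2. Suppose that A1 fails, so that $1+z^s+z^t=0$ for some $|z|=1$. Then $z^s$ and $z^t$ are the two primitive cube roots of unity. Coprimality gives $z^3=1$, and so $\{s,t\}\equiv\{1,2\}\pmod3$. Thus A1 holds whenever A2 does not. ∎

By Newman's characterisation of tiles of prime size [17], the exponential case occurs exactly when translates of $\Omega$ partition $\mathbb Z$.

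## VI. Generic Real Alphabets

One might expect letters without any algebraic relations to be the best choice. However, the weights may depend on the letters, and this allows a counter whose carries move on a lattice of dimension $k-1$.

**Theorem VI.1.** *Let $N\ge3$ and assume that*

**A 3.** *The ratios of nonzero differences of letters generate a field of transcendence degree $k-2$ over $\mathbb Q$.*

*Then, with $m=\lfloor(N-2)^{1/(k-1)}\rfloor$,*
$$T_\Omega(N)\ge\frac1{4k}\,e^{(m-1)/k}.$$

Appendix H contains the proof.

Assumption A3 says that, after any two letters are mapped affinely to $0$ and $1$, the others are algebraically independent. It holds for Lebesgue almost every alphabet, and for $\{0,1,\alpha\}$ whenever $\alpha$ is transcendental. Alphabets with polynomial sample size therefore exist for every $k\ge3$, but they form a null set.

## VII. Conclusions

We have shown that the worst-case number of observations needed for blind separation of uniform sources can be polynomial or exponential, depending on the alphabet. Equally spaced alphabets are as unfavourable as possible up to a factor of order $N$. For $k\ge3$, moving one of their letters gives a polynomial bound. For three integer letters the classification is complete.

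Our results concern identifiability from noiseless data and do not provide an efficient algorithm. They also leave three questions open:

- What happens for alphabets satisfying none of A1–A3, such as $\{0,1,3,4\}$ or $\{0,1,\sqrt2\}$?
- Does A1 always imply a defect bounded away from zero, as in Theorem IV.6?
- Is the exponent $1/(k-1)$ in Theorem VI.1 optimal for $k\ge3$?

## Appendix: Proofs

### A. Proof of Theorem III.1

Let $a$ be separated and put $E(a,b):=\{w\in\Omega^N:aw\notin\Sigma(b)\}$. The pair $(a,S)$ fails to be identifiable exactly when, for some $b\in\mathcal A\setminus\{a\}$, no column of $S$ lies in $E(a,b)$. For each fixed such $b$, identifiability thus has probability at most $T\delta(a,b)$. This gives the lower bound in (4).

The set $E(a,b)$ is determined by
$$\mathcal R:=\{(w,w')\in\Omega^{2N}:aw=bw'\}.$$
This set contains the constant vectors and equals the intersection of $\Omega^{2N}$ with its own linear span. The span is generated by $2N$ elements of $\Omega^{2N}$, with repetitions allowed. Hence at most $k^{4N^2}$ different sets $E(a,b)$ occur as $a$ and $b$ vary. Each is missed by all columns with probability at most $(1-\delta_\Omega(N))^T$. A union bound gives (3), and with it the upper bound in (4). ∎

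### B. Proof of Lemma IV.3

Put $\delta=\delta(a,b)$, $K:=\|1/P\|_1$ and $g:=\prod_jP(z^{b_j})$. Then $g(y)$ counts the $w'$ with $bw'=y$. Both $f$ and $g$ have total mass $k^N$, and the positive part of $f-g$ is the indicator of $\Sigma(a)\setminus\Sigma(b)$. Therefore
$$\|f-g\|_1=2\delta k^N.\tag{6}$$

Reorder the entries so that the deleted ones are $a_i=b_i$, $i\le m$. For $i\le m$ and $\omega\in\Omega$, multiply $f$ and $g$ by $z^{\omega a_i}/P(z^{a_i})$. The results $f_{i\omega}$ and $g_{i\omega}$ count the representations with letter $\omega$ in position $i$, and
$$\|f_{i\omega}-g_{i\omega}\|_1\le2K\delta k^N.$$

Call $w$ *good* if there is exactly one $w'$ with $bw'=aw$, and this $w'$ agrees with $w$ in the first $m$ positions. If $w$ is not good, then $f-g$ or one of the $f_{i\omega}-g_{i\omega}$ takes a nonzero integer value at $aw$. Since $w\mapsto aw$ is injective, the proportion of such $w$ is at most $2(1+kKN)\delta$. For good $w$ the first $m$ terms of $aw=bw'$ cancel, so $\sum_{i>m}a_iw_i\in\Sigma(b')$. ∎

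### C. Proof of Lemma IV.4

*Assertion 1.* Write (5) as $H=H_a-H_b$, and let $g$ be as in Appendix B. The operator $(\partial h)(y):=yh(y)$ obeys the product rule on finitely supported functions, and $\partial P(z^s)=sM(z^s)P(z^s)$ for $s>0$. Hence $\partial f=H_af$ and $\partial g=H_bg$, so that
$$Hf=\partial(f-g)-H_b(f-g).$$
The support of $f-g$ lies in $[0,N\max\Omega]$, and $\|H_b\|_1\le N\|M\|_1$. Now apply (6).

*Assertion 2.* All weights are at most $1$ and $t\mapsto t^q$ is subadditive. Thus $\sum_y|H(y)|^q\le2N\sum_n|M_n|^q$, and the last series converges.

*Assertion 3.* The polynomial $P$ is monic with $P(0)=1$, so the product of its roots has modulus one. By A1 some root lies outside the unit circle. Summing over roots $\zeta$ with multiplicity, partial fractions give
$$\sum_{n\ge1}M_nz^n=\sum_{|\zeta|>1}\frac z{z-\zeta}\not\equiv0.$$
Let $n_0$ be the least positive integer with $M_{n_0}\ne0$.

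For $s>0$ put $A(s):=s\,(\#\{i:a_i=s\}-\#\{j:b_j=s\})$. By assumption $A$ is supported in $(0,1]$ and $|A(1)|\ge1$. For $y>0$,
$$H(y)=\sum_{n\ge1}M_nA(y/n).$$
Let $H_L$ be this sum truncated to $n\le L$, where $L\ge n_0$. The weights and the numbers $1,\dots,L$ generate a free abelian multiplicative group of finite rank. Identify its elements with monomials in finitely many variables. Then $H_L$ becomes the product of two Laurent polynomials, with coefficients $A(s)$ and $(M_n)_{1\le n\le L}$ respectively.

The logarithm defines a linear functional on the exponent vectors. On the first support it is uniquely maximised at $s=1$, and on the second it is uniquely minimised at $n=n_0$. These points are therefore vertices of the respective Newton polytopes.

We use three standard properties of the Mahler measure, the geometric mean of the modulus of a Laurent polynomial on the torus (see [18]):

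- It is multiplicative.
- It is at most the $\ell^2$ norm of the coefficients, by Jensen's inequality and Parseval's identity.
- It is at least the modulus of any vertex coefficient, by Jensen's formula along an integer direction that exposes the vertex.

It follows that $\|H_L\|_2\ge|A(1)||M_{n_0}|\ge|M_{n_0}|$. As $L\to\infty$, $H_L$ converges in $\ell^1$ to the restriction of $H$ to $y>0$. Hence
$$|M_{n_0}|^2\le\|H\|_2^2\le\|H\|_\infty\|H\|_1\le CN\|H\|_\infty .\qquad∎$$

### D. Proof of Lemma IV.5

Write
$$F(z):=\frac{P(z)P(1/z)}k=\sum_{n\in D}p_nz^n,\qquad p_n=\frac{|\Omega\cap(\Omega+n)|}k.\tag{7}$$
For $u\in D^N$ let $|u|$ be the size of its support, and put $p(u):=\prod_ip_{u_i}$. Since $p_0=1$, we have $p(u)\ge k^{-|u|}$.

*Step 1: long representations have small mass.* On the unit circle $F$ is positive, nonconstant and has mean one. Its minimum $\lambda$ therefore lies in $(0,1)$. With $R:=1/(1-\lambda)>1$, the function $G:=1+R(F-1)$ is still nonnegative there. Thus
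$$\prod_iG(e^{\mathrm ia_it})=\sum_{u\in D^N}R^{|u|}p(u)\,e^{\mathrm i(au)t}\ge0\qquad(t\in\mathbb R).$$
Each coefficient of a nonnegative trigonometric polynomial is at most its mean value. Here the mean value is $1$, because separation means that $au=0$ only for $u=0$. Consequently
$$\sum_{u\in D^N:\ au=y}R^{|u|}p(u)\le1\qquad\text{for every }y\in\mathbb R.\tag{8}$$

Choose $\gamma\in(0,1)$ with $k^\gamma\le\sqrt R$, and set $q:=1-\gamma$. Then $p(u)^q\le p(u)R^{|u|/2}$. Fix $y_0\in\mathbb R$, and for $U\subset\{1,\dots,N\}$ define
$$\psi(U):=\sum_{u\in D^N:\ \operatorname{supp}u=U}p(u)H(y_0-au).$$
Our aim is to bound $\psi(\emptyset)=H(y_0)$. Grouping the vectors $u$ by the value of $au$ and using (8), we obtain
$$\sum_U|\psi(U)|R^{|U|}\le Q,\qquad\sum_U|\psi(U)|^qR^{|U|/2}\le Q.\tag{9}$$

*Step 2: deleting sources.* Put $\varepsilon:=k^{-N}\|Hf\|_1$ and $K:=\|1/P\|_1$. For $J\subset\{1,\dots,N\}$ let $f_J:=\prod_{i\notin J}P(z^{a_i})$. Dividing $Hf$ by the $|J|$ omitted factors gives $\|Hf_J\|_1\le K^{|J|}\varepsilon k^N$.

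The sum of $\psi(U)$ over all $U$ disjoint from $J$ is the coefficient at $y_0$ of
$$H\prod_{i\notin J}F(z^{a_i})=k^{|J|-N}\,(Hf_J)(z)\,f_J(1/z).$$
The coefficients of $f_J(1/z)$ are $0$ or $1$, so this sum has modulus at most $(kK)^{|J|}\varepsilon$. By inclusion and exclusion,
$$\sigma(I):=\sum_{U\supset I}\psi(U)=\sum_{J\subset I}(-1)^{|J|}\sum_{U\cap J=\emptyset}\psi(U).$$
With $B:=1+kK$ we conclude that
$$|\sigma(I)|\le B^{|I|}\varepsilon.\tag{10}$$

*Step 3: analytic continuation.* Consider the polynomial
$$\Phi(s):=\sum_U\psi(U)s^{|U|}=\sum_I\sigma(I)(s-1)^{|I|}.$$
By (9), $|\Phi(s)|\le Q$ for $|s|\le R$. Put $\eta:=(\sqrt R-1)B^{-\gamma}$, and split $|\sigma(I)|=|\sigma(I)|^\gamma|\sigma(I)|^q$. For $|s-1|\le\eta$, the bounds (10) and (9) give
$$|\Phi(s)|\le\varepsilon^\gamma\sum_I(\eta B^\gamma)^{|I|}\sum_{U\supset I}|\psi(U)|^q=\varepsilon^\gamma\sum_U|\psi(U)|^qR^{|U|/2}\le Q\varepsilon^\gamma .$$

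The map $s(\xi):=R(1+R\xi)/(R+\xi)$ sends the closed unit disc onto $|s|\le R$. It satisfies $s(-1/R)=0$ and $|s(\xi)-1|\le(R+1)|\xi|$. Let $\varrho:=\min(\eta,1)/(R+1)$, so that $\varrho<1/R$. Hadamard's three circles theorem for $\Phi(s(\xi))$, with radii $\varrho<1/R<1$, yields
$$|H(y_0)|=|\Phi(0)|\le(Q\varepsilon^\gamma)^\vartheta Q^{1-\vartheta},\qquad\vartheta:=\frac{\ln R}{\ln(1/\varrho)}.$$
As $y_0$ was arbitrary, the lemma holds with $\tau=\gamma\vartheta$. ∎

### E. Proof of Theorem IV.6

Here $D=\{-6,\dots,6\}$, and every nonzero difference arises from exactly one ordered pair of letters. For $u\in D^N$ with support size $|u|$, the event $C_u:=\{W+u\in\Omega^N\}$ thus prescribes $W$ on the support of $u$ and has probability $4^{-|u|}$.

*Step 1: counting sign vectors.* Let $a\in\mathcal A$ be separated, and let $u\ne u'$ in $D^N$ satisfy $au=au'$. Then $u-u'\notin D^N$, so $|u_i-u_i'|\ge7$ for some $i$. In particular $u_i$ and $u_i'$ have opposite signs.

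Associate with $u$ the vectors in $\{\pm1\}^N$ that agree with its signs on its support. These sets are disjoint for different solutions of $au=y$. If $y>0$, none of them contains $(-1,\dots,-1)$. Hence
$$\sum_{u\in D^N:\ au=y}2^{-|u|}<1\qquad(y>0).\tag{11}$$

Next fix $i$ and a letter $\omega_0$, and consider only the solutions of $au=y$ with $\omega_0+u_i\in\Omega$. Any two of them satisfy $u_i-u_i'\in D$, so they have opposite signs in some position other than $i$. Writing $|u|'$ for the size of the support outside $i$, we get $\sum2^{-|u|'}\le1$ over these solutions. Therefore
$$\mathbf P\big(aW+y\in\Sigma(a)\mid W_i=\omega_0\big)=\sum4^{-|u|'}\le\tfrac12\quad\text{unless }\omega_0+y/a_i\in\Omega.\tag{12}$$

*Step 2: copies of a dilated alphabet.* Let $s>0$ not be an entry of $a$, and let $X$ be the event $aW+s\Omega\subset\Sigma(a)$. Since $1\in\Omega$, the event $X$ is covered by the $C_u$ with $au=s$.

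Suppose that such a $u$ has support $\{i\}$, so that $C_u=\{W_i=\omega_0\}$ for some letter $\omega_0$. The inclusion $\omega_0+(s/a_i)\Omega\subset\Omega$ would be an equality and would force $s=a_i$. Hence (12) applies with $y=s\omega$ for some $\omega\in\Omega$, and $\mathbf P(X\cap C_u)\le1/8$.

It follows that $\mathbf P(X\cap C_u)$ is at most $2^{-|u|}/4$ for $|u|\le2$, and at most $2^{-|u|}/8$ for $|u|\ge3$. The terms with $|u|\le2$ contribute a multiple of $1/4$ to (11), and thus at most $3/4$. Consequently
$$\mathbf P(X)\le\frac14\cdot\frac34+\frac18\cdot\frac14=\frac7{32}.$$

*Step 3: conclusion.* Every $b\in\mathcal A\setminus\{a\}$ has an entry $s$ that is not an entry of $a$. The set $\Sigma(b)$ is a union of at most $4^{N-1}$ distinct translates of $s\Omega$. At most $\frac7{32}4^N$ of them lie in $\Sigma(a)$, and each of the others contains at most three points of $\Sigma(a)$. Hence $1-\delta(a,b)\le\frac34+\frac7{32}=\frac{31}{32}$. The bound on $T_\Omega(N)$ follows from (4). ∎

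### F. Proof of Lemma V.1

Order $v$ increasingly and append the entries $L,L^2,\dots,L^{N-n}$ to obtain $a$. Obtain $b$ from $a$ by replacing $L,L^2$ with $L-1,L^2+1$. For large $L$ both vectors are increasing and separated, and they have the same sum. Moreover,
$$aw=\Big(\sum_{i\le n}v_iw_i+w_{n+1}-w_{n+2}\Big)+\sum_{i>n}b_iw_i .$$
This lies in $\Sigma(b)$ whenever the bracket lies in $\Sigma(v)$. Conditioning on $W_{n+1}-W_{n+2}\in D$ gives the bound. Finally, divide both vectors by their common sum. ∎

### G. Proof of Theorem V.2

Translate $\Omega$ so that $\min\Omega=0$, and divide by the greatest common divisor of the letters. This divisor is coprime to $k$, so A2 is preserved. Let $n=N-2$ and $v=(1,k,\dots,k^{n-1})$. The values $vw$ are distinct modulo $k^n$, so $v$ is separated.

To add an integer $y$ to $vW$, put $Y_0=y$ and
$$Y_j=(Y_{j-1}+W_j-W_j')/k,$$
where $W_j'$ is the letter congruent to $Y_{j-1}+W_j$ modulo $k$. Then $vW+y=vW'+k^nY_n$, so $\nu_v(y)\le\mathbf P(Y_n\ne0)$.

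The carries $Y_j$ form a Markov chain on the integers of modulus at most $\max\Omega$, a set which contains $D$. In the notation of (7), the transition from $y$ to $y'$ has probability $p_{ky'-y}$. The state $0$ is absorbing. We claim that it can be reached from every state.

Otherwise the chain has a stationary distribution $\pi$ with $\pi(0)=0$. Put $V(\theta):=\sum_y\pi(y)\cos(y\theta)$ on $\mathbb R/2\pi\mathbb Z$. For every integer $y$,
$$\frac1k\sum_{\xi:\ k\xi=\theta}F(e^{\mathrm i\xi})e^{\mathrm iy\xi}=\sum_{y'}p_{ky'-y}\,e^{\mathrm iy'\theta}.$$
Taking $y=0$ shows that the nonnegative weights $F(e^{\mathrm i\xi})/k$ sum to one. Summing against $\pi$ and taking real parts shows that $V(\theta)$ is the weighted average of the values $V(\xi)$ over the $k$ preimages $\xi$ of $\theta$.

Since $V$ has mean zero and $V(0)=1$, its set $Z$ of minimisers is finite and does not contain $0$. For $\theta\in Z$, the preimages of positive weight form a nonempty subset of $Z$. These subsets are disjoint for different $\theta$, so each consists of one point $\xi$, and $F(e^{\mathrm i\xi})=k$. Then $e^{\mathrm i\omega\xi}=1$ for all $\omega\in\Omega$. The letters have greatest common divisor one, so $\xi=0$, which contradicts $\xi\in Z$. This proves the claim.

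The finite chain is therefore absorbed at a geometric rate, and $\max_{y\in D}\nu_v(y)\le Ce^{-cn}$. Lemma V.1, (4) and (2) give the first assertion.

For $\Omega=\{0,\dots,k-1\}$ we have $\Sigma(v)=\{0,\dots,k^n-1\}$. Thus $\nu_v(y)\le k^{1-n}=k^{3-N}$ for $y\in D$, which gives the second. ∎

### H. Proof of Theorem VI.1

Normalise $\Omega$ so that a largest gap between consecutive letters has endpoints $0$ and $1$. List the letters in increasing cyclic order, starting from $0$, as $\alpha_0=0,\alpha_1=1,\alpha_2,\dots,\alpha_{k-1}$, and put $\alpha_k=0$. Define
$$r_j:=1+\alpha_j-\alpha_{j+1},\qquad j=1,\dots,k-1.$$
By A3 the letters $\alpha_2,\dots,\alpha_{k-1}$ are algebraically independent. All other gaps are thus strictly smaller than $1$, and every $r_j$ is positive. Moreover,
$$\sum_{j=1}^{k-1}r_j=k,\qquad\alpha_j=j-\sum_{1\le i<j}r_i\quad(0\le j<k).\tag{13}$$
In particular $r_1,\dots,r_{k-2}$ are algebraically independent.

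Let $v$ consist of the monomials $r^\mu$ with $\mu\in\mathbb N_0^{k-1}$ and total degree $|\mu|<m$. Its length is at most $m^{k-1}\le N-2$.

*Separation.* Put $t_j:=r_j/k$. Then $\Lambda:=\mathbb Z[t_1,\dots,t_{k-2}]$ is a polynomial ring, and it contains $t_{k-1}=1-t_1-\dots-t_{k-2}$. By (13), $\alpha_j\equiv j\pmod{k\Lambda}$. Suppose that two different patterns $j(\mu)$ and $j'(\mu)$, with values in $\{0,\dots,k-1\}$, satisfy
$$\sum_\mu(\alpha_{j(\mu)}-\alpha_{j'(\mu)})\,k^{|\mu|}t^\mu=0.$$
Let $d$ be the least degree at which they differ. Dividing by $k^d$ and reducing modulo $k\Lambda$ gives
$$\sum_{|\mu|=d}\big(j(\mu)-j'(\mu)\big)t^\mu=0\quad\text{in }(\mathbb Z/k\mathbb Z)[t_1,\dots,t_{k-2}].$$
The part of lowest degree of $t^\mu$ is the monomial $t_1^{\mu_1}\cdots t_{k-2}^{\mu_{k-2}}$, with coefficient one. These monomials are distinct for $|\mu|=d$, so the $t^\mu$ with $|\mu|=d$ are linearly independent over $\mathbb Z/k\mathbb Z$. Hence the patterns agree in degree $d$, a contradiction.

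*Carries.* Add $r^\mu$ to $vW$. If the letter at position $\mu$ is $\alpha_0$, replace it by $\alpha_1$ and stop. If it is $\alpha_j$ with $j\ge1$, use
$$(\alpha_j+1)r^\mu=\alpha_{j+1}r^\mu+r^{\mu+e_j},$$
where $e_j$ is the $j$th unit vector. Replace the letter by $\alpha_{j+1}$ and continue with the single carry $r^{\mu+e_j}$.

Each step reads a new letter and stops with probability $1/k$. If the procedure stops before the carry reaches degree $m$, the sum lies in $\Sigma(v)$. Thus $\nu_v(1)$ and all $\nu_v(r_j)$ are at most $(1-1/k)^{m-1}$.

By (13), every element of $D$ is a sum of fewer than $2k$ terms $\pm1$ or $\pm r_j$. Subadditivity gives $\max_{y\in D}\nu_v(y)\le2ke^{-(m-1)/k}$. Lemma V.1 and (4) complete the proof. ∎
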